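# Out-of-Domain Generalization in Damped Mechanical Systems: When One Basin Sees Every Position

Claude

*Autonomous unpublished manuscript*

## Abstract

A reconstruction of a multistable system should remain valid in basins of attraction from which no data were taken. Göring et al. (2024) proved that this is possible with a correct finite function library, and impossible in the class of all $C^1$ vector fields. We study how far these results extend to mechanical systems with friction, where the force is an unknown $C^1$ function of position. For all networks of damped pendula, and for Duffing networks with asymptotically linear coupling, we prove that every basin contains states at every position. One basin therefore determines the whole system, without a library, an analytic force, or chaos. For pendulum networks with uniform friction, a basin of relative volume $p$ covers most positions once speeds of order $1/p$ are observed. An example shows that this order cannot be lowered. We then construct systems with arbitrarily little curvature in which an entire basin stays over an arbitrarily small part of configuration space. On compact Lie groups, and on closed surfaces with a continuous symmetry, one basin always suffices if and only if the kinetic energy metric is flat.

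## 1. Introduction

Many natural and engineered systems have several attractors, while measurements come from the basin of just one. Göring et al. (2024) identified this as the central case of out-of-domain generalization (OODG) in dynamical systems reconstruction (DSR). They call a problem *strictly learnable* if a perfect fit on the training basin forces a perfect fit on the other basins.

**Current state of the theory.** Their Theorem 4.1 gives strict learnability for a correct finite library, under a nondegeneracy condition on the data. Their Theorem 4.2 rules it out for general $C^1$ vector fields, by inserting a bump function in an unobserved basin. Scholl et al. (2022) and Shumaylov et al. (2025) relate identifiability to sets of uniqueness. The latter show that one trajectory identifies a continuous vector field only if the flow is transitive, and give weaker conditions for analytic fields. For analytic fields, an open basin suffices by the identity theorem. The guarantees across basins that we know of all rely on such rigidity of the unknown function, or on a known symmetry between basins.

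**An unresolved case: mechanical priors.** A common prior assumes only that the system obeys Newton's law, and leaves the force to a flexible model (e.g., Lutter et al., 2019). Two admissible forces may then agree outside an arbitrarily small ball, so bump functions are still available. However, a bump in the force affects all velocities at once. It can be hidden only at positions that the training basin never visits.

**Related approaches.** Gauthier et al. (2022) and Norton et al. (2025) recover unseen attractors numerically with reservoir computers. For the Duffing oscillator, Norton et al. find that the training trajectories must start far enough from the attractors. Trede et al. (2026) study extrapolation across bifurcations. Heilig et al. (2026) prove stability of port-Hamiltonian models with several equilibria. Zhang and Strogatz (2021) describe far-reaching basins in first-order Kuramoto networks. Marò and Sorrentino (2017) study invariant sets of damped mechanical systems by variational methods. We are not aware of earlier general results on the positions covered by an individual basin.

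We ask when a basin of a damped mechanical system visits every position, and what speeds this requires.

## 2. Dynamical Systems Background

### 2.1 Damped Mechanical Systems

A state is a pair $(x,v)\in TQ$, where $Q$ is the configuration space. We write $\pi(x,v)=x$ and denote the flow by $\Phi_t$. On flat spaces we consider

$$\dot x=v,\qquad \dot v=F(x)-\Gamma v, \tag{1}$$

in two settings.

* **(P) Pendulum networks.** Here $Q=\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, the matrix $\Gamma$ is diagonal with positive entries, and $F$ is any $C^1$ force. This includes coupled pendula with constant torques and the swing equations of power grids.
* **(D) Duffing networks.** Here $Q=\mathbb R^n$, $\Gamma=\delta I$ with $\delta>0$, and $F_i(x)=-c_ix_i^3+G_i(x)$ with $c_i>0$. The map $G$ is $C^1$, and its Jacobian $G'(x)$ tends to a matrix $G_\infty$ as $|x|\to\infty$. Thus $F$ is arbitrary on any given compact set. The Duffing benchmark of Göring et al. is a case with $n=1$.

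A position-dependent mass matrix defines a Riemannian metric on $Q$. On a connected Riemannian manifold we consider

$$\nabla_t\dot x=F(x)-\delta\dot x,\qquad \delta>0,\quad F\in C^1. \tag{2}$$

In all systems below, energy grows at most exponentially in either direction of time, so the flows are complete.

### 2.2 Basins and Their Volume

A *basin* $B$ is the set of states converging to a given attractor. As in Göring et al., basins are nonempty and open. They satisfy $\Phi_t(B)=B$ for all $t$.

Consider (P) with $\Gamma=\delta I$ and $|F|\le A$. For $R\ge R_0:=2A/\delta$, the compact state space $M_R=\{|v|\le R\}$ is forward invariant. The relative volume

$$p_B(R)=\operatorname{vol}(B\cap M_R)/\operatorname{vol}(M_R)$$

is the *basin stability* of Menck et al. (2013). Every open invariant set satisfies

$$\operatorname{vol}(B\cap M_{3R/4})\ge 2^{-n}\operatorname{vol}(B\cap M_R),\qquad p_B(R)\ge (2/3)^n p_B(R_0). \tag{3}$$

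Indeed, $\Phi_t$ multiplies volume by $e^{-n\delta t}$. At $t=\delta^{-1}\log 2$ it maps $M_R$ into $M_{3R/4}$, which gives the first inequality. For $t\ge0$, the map $\Phi_{-t}$ sends $M_{R_0}$ into $M_{3R_0e^{\delta t}/2}$. This gives the second inequality for $R\ge 3R_0/2$, and inclusion gives it for smaller $R$.

## 3. A Framework for OODG under Mechanical Priors

Göring et al. use two errors. The statistical error $\mathcal E^U_{\rm stat}$ integrates, over initial conditions in $U$, the sliced Wasserstein-1 distance between the true and modeled occupation measures up to time $T$. The topological error $\mathcal E^U_{\rm top}$ is the fraction of initial conditions whose limit sets or Lyapunov spectra disagree beyond given tolerances. To use these on manifolds, we embed the state space in a Euclidean space.

Vanishing of the statistical error for all $T$ amounts to equality of trajectories, which is how it is used in their Appendix E.2. It also implies zero topological error. We adopt this form.

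**Definition 3.1.** A model has *zero training error* on $U$ if it generates the true forward trajectory from every point of $U$. The problem $(\mathcal H,U)$ is *strictly learnable* if every such model in $\mathcal H$ generates the true trajectory from every state.

Let $\mathcal N$ be the class of $C^1$ systems $\ddot x=a(x,\dot x)$ in which $a(x,\cdot)$ is real-analytic for each $x$. It includes (1) and (2), and allows unknown position-dependent masses, friction and forces. Our learnability results hold for this large class. Our counterexamples change only the force.

**Lemma 3.2.** *If $U$ is open, a model in $\mathcal N$ with zero training error equals the true vector field over $\overline{\pi(U)}$. If $U$ is forward invariant, changing the force outside $\overline{\pi(U)}$ preserves zero training error.*

*Proof.* In the first case the vector fields agree on $U$. For $x\in\pi(U)$ they agree on an open set of velocities, hence for all velocities. Continuity extends this to the closure. In the second case no training trajectory meets the change. ∎

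## 4. Results

### 4.1 Flat Configuration Spaces: Every Basin Suffices

**Theorem 4.1.** *In settings (P) and (D), let $O\subset TQ$ be nonempty and open, and let $K\subset Q$ be compact. Then*

$$K\subset\pi(\Phi_{-t}(O))\qquad\text{for all sufficiently large }t.$$

*In particular, $\pi(B)=Q$ for every basin $B$.*

*Proof.* See Appx. A.1. ∎

From any position, therefore, some initial velocity leads to any prescribed attractor. For $n=1$ this is familiar from striped and spiraling phase portraits. For $n\ge2$, trajectories can pass around a region, and Sect. 4.3 shows that in very similar systems a whole basin does so.

**Corollary 4.2.** *In settings (P) and (D), the problem $(\mathcal N,B)$ is strictly learnable for every basin $B$. In (P), so is $(\mathcal N,B\cap\{|v|\le R\})$ for some finite $R$.*

*Proof.* Apply Lemma 3.2. In (P), the open sets $\pi(B\cap\{|v|<R\})$ increase to the compact space $Q$, so one of them equals $Q$. ∎

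Thus the impossibility theorem of Göring et al. does not extend to nonparametric mechanical models, even on their Duffing benchmark.

### 4.2 How Much Speed Is Needed

We next determine how large the observed state space must be. Let $\rho(x)$ be the fraction of velocities $|v|\le R$ for which $(x,v)\in B$, and let $p=p_B(R)$. A uniform training state in $B\cap M_R$ has position density $\rho/p$. Here and below, volume on $\mathbb T^n$ is normalized to one.

**Theorem 4.3.** *Consider (P) with $\Gamma=\delta I$, $|F|\le A$ and $R\ge R_0$.*

*(a) Every basin satisfies*

$$\operatorname{vol}\{x:\rho(x)<2^{-n-1}p\}\le C_n\frac{\delta+\sqrt A}{pR}. \tag{4}$$

*Consequently, let a model have the same friction and a $C^1$ force with $|\hat F|\le A$. If $\ell$ is the mean of $|\hat F-F|$ over $B\cap M_R$, then*

$$\frac{\mathcal E^{M_R}_{\rm stat}}{\operatorname{vol}(M_R)}\le C\Big(\ell+\frac1{pR}\Big), \tag{5}$$

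*where $C$ depends only on $n,\delta,A,T$ and $\operatorname{Lip}(F)$.*

*(b) Let $n\ge2$ and $\delta=1$. There are $A,c>0$ such that, for every sufficiently large $R$, some smooth multistable system with $|F|\le A$ has a stable equilibrium whose basin satisfies*

$$p\ge c/R,\qquad \pi(B\cap M_R)\subset\{|x_2|<\pi/2\}.$$

*Almost every true limit set lies in $\{x_2=0\}$. Yet a smooth force with $|\hat F|\le A$ has zero training error on $B\cap M_R$ and sends a fraction at least $c$ of $M_R$ to limit sets in $\{x_2=\pi\}$.*

*Proof.* See Appx. A.2. ∎

The threshold $R\asymp1/p$ is therefore sharp. When $pR$ is large, the training data cover most positions with a density bounded below independently of $p$. When $pR$ is a small constant, half of all positions can remain unseen, and a perfect fit can have topological error bounded away from zero.

### 4.3 Why OODG Fails on Curved Spaces

In backward time friction accelerates the motion, and fast trajectories approximately follow geodesics. This gives a sufficient condition on general closed manifolds.

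**Proposition 4.4.** *Let $Q$ be closed, and suppose that Liouville-almost every geodesic is dense in $Q$. Then every basin $B$ of every system (2) has dense projection, so $(\mathcal N,B)$ is strictly learnable.*

*Proof.* See Appx. A.3. ∎

This covers closed flat manifolds, which are finitely covered by flat tori. It also covers closed manifolds of negative sectional curvature, whose geodesic flows are ergodic (Anosov, 1967).

A counterexample must confine *all* trajectories of a basin, at all speeds, although the basin contains motion in every direction near its equilibrium. We achieve this with a tiny well on a slope. In backward time the slope turns everything leaving the well into a narrow beam, which a symmetry then confines.

**Theorem 4.5.** *Let $Q$ be complete, let $X$ be a Killing field, and let $X(x_0)\ne0$. Let $W\ge0$ be smooth, invariant under $X$, and zero near $x_0$. Let $V_1$ be smooth and compactly supported, with $-\nabla V_1(x_0)=X(x_0)/|X(x_0)|$. Fix $\delta>0$ and $0<\varepsilon<1$.*

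*For every sufficiently small $\kappa>0$, there is a smooth $V$, equal to $\kappa V_1$ outside the ball of radius $\kappa^2$ about $x_0$, with the following property. For $F=-\nabla(W+V)$, the state $(x_0,0)$ is an asymptotically stable equilibrium of (2), and its entire basin satisfies*

$$\pi(B)\subset\{x:|X(x)|\ge(1-\varepsilon)|X(x_0)|\}.$$

*If $V_1$ is a Morse function, $V$ can be chosen Morse.*

*Proof.* See Appx. A.4. ∎

**Hidden attractors.** Suppose that $Q$ is closed and $|X|$ is not constant. Take $W=0$ and let $x_0$ maximize $|X|$. For small $\varepsilon$, the open set $\Omega=\{|X|<(1-\varepsilon)\max|X|\}$ is nonempty. Choose $V_1$ Morse with a local minimum $x_1\in\Omega$. The resulting system is multistable, and almost every trajectory converges to one of finitely many minima.

By Lemma 3.2, the potential can be changed arbitrarily inside $\Omega$ at zero training error. Moving the minimum $x_1$ changes the limit set of every state in its basin. Strict learnability thus fails even when the metric and friction are known and the force is known to be a gradient. If the maximum set of $|X|$ is null, the hidden region $\Omega$ has volume arbitrarily close to that of $Q$.

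**Both parts of Theorem 4.1 are delicate.** On $\mathbb T^2$, take the metric $(1+a\cos x_2)\,dx_1^2+dx_2^2$ and $X=\partial_1$. For any $0<a<1$, however small, a basin can be confined to an arbitrarily thin strip.

On $\mathbb R^2$, let $X$ generate rotations and take $|x_0|=1$. Choose a radial $W\ge0$ that vanishes for $|x|\le2$ and equals $|x|^4/4$ for $|x|\ge3$. Then $F=-|x|^2x+G(x)$ with $G$ compactly supported, and a basin misses the disc $|x|<1-\varepsilon$. Hence $x_i^3$ cannot be replaced by $|x|^2x_i$ in (D).

**Corollary 4.6.** *Let $Q$ be a compact connected Lie group with a left-invariant metric, or a closed surface with a nonzero Killing field. Then $(\mathcal N,B)$ is strictly learnable for every basin of every system (2) if and only if $Q$ is flat.*

*Proof.* See Appx. A.5. ∎

The negative case includes the kinetic energy metrics of the spherical pendulum, the planar double pendulum and the rigid body.

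## 5. Discussion

For pendulum and Duffing networks, OODG needs no rigidity of the unknown force. Their basins are disjoint in state space, but each projects onto the whole domain of that force. Theorems 4.3 and 4.5 show the limits of this effect. Small basins can require proportionally large speeds, and curvature can hide attractors at every speed.

These results concern fully observed transients and population errors. They do not show that a particular training algorithm finds the correct model. Two mathematical questions also remain. The threshold in Theorem 4.3 is sharp, but we do not claim that the decay in (4) is optimal above it. On manifolds without symmetry, we do not know whether the hypothesis of Proposition 4.4 is necessary.

## A. Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 4.1

Call $u\in\mathbb R^n$ *nonresonant* if $k\cdot u\ne0$ for all $k\in\mathbb Z^n\setminus\{0\}$. The proof has three parts:

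1. Lemma A.1 finds a backward trajectory from $O$ with nonresonant limiting frequencies.
2. Lemma A.2 shows that its neighbors reach all angles. It combines averaging with the classical cone and degree arguments of invariant manifold theory.
3. We bring (P) and (D) into the required form.

**Lemma A.1.** *Let $Y$ be $\mathbb T^n\times\mathbb R^n$ or $\mathbb R^{2n}$. Let $\nu:Y\to\mathbb R^n$ be continuous and proper, with null preimages of hyperplanes. Suppose that $\Psi_t$ are volume-preserving diffeomorphisms of $Y$ and that $\nu\circ\Psi_t\to u$ uniformly on an open set $O$. Then $u(z)$ is nonresonant for almost every $z\in O$.*

*Proof.* Let $E$ be a compact subset of a hyperplane, with closed $\eta$-neighborhood $E_\eta$. For large $t$, the map $\Psi_t$ sends $u^{-1}(E)$ into $\nu^{-1}(E_\eta)$. The volume of this compact set tends to zero as $\eta\to0$. Hence $u^{-1}(E)$ is null. Countably many such sets $E$ cover the resonant vectors. ∎

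**Lemma A.2.** *Let $\Lambda=\operatorname{diag}(\lambda_i)$ with $\lambda_i>0$. Let $z_*=(\theta_*,\omega_*)$ be a solution, for large $t$, of*

$$\dot\theta=\omega+a(t,\theta,\omega),\qquad \dot\omega=\Lambda\omega+b(t,\theta,\omega),\qquad \theta\in\mathbb T^n. \tag{6}$$

*Assume the following.*

*(i) The difference $\omega_*(t)-e^{\Lambda t}u$ is bounded for some nonresonant $u$.*

*(ii) For every $L$ there is $t_L$ such that $(a,b)$ and its Jacobian $J$ in $(\theta,\omega)$ are defined, continuous and bounded on the tube $\{t\ge t_L,\ |\omega-\omega_*(t)|\le L\}$.*

*(iii) There is a continuous matrix function $J_\infty(\theta)$ of mean zero such that, for every $\eta>0$, we have $J\to J_\infty$ as $t\to\infty$, uniformly on the part of each tube where $|\sin\theta_1|\ge\eta$.*

*Then there are $\tau,L_0$ with the following property. For every neighborhood $O'$ of $z_*(\tau)$, every sufficiently large $t$, and every continuous $\Theta:\mathbb R^n\to[0,2\pi]^n$, some solution on $[\tau,t]$ starts in $O'$, satisfies $|\omega-\omega_*|\le L_0$ throughout, and has $\theta(t)=\Theta(\omega(t))$ modulo $2\pi$.*

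*Proof.* Lift $\theta-\theta_*$ to $\mathbb R^n$ and put

$$w=\Lambda^{-1}(\omega-\omega_*),\qquad y=\theta-\theta_*-w,\qquad \Delta=(y,w).$$

Then $\dot\Delta=N\Delta+\bar J(t,\Delta)\Delta$, where $N=\operatorname{diag}(0,\Lambda)$ and $\bar J$ is the matrix $\int_0^1J(t,z_*+\sigma(z-z_*))\,d\sigma$ written in these linear coordinates.

Set $\ell=8\pi\sqrt n\,(e^{\|\Lambda\|}+1)$. Choose a smooth, compactly supported cutoff $\chi$ equal to one on $|\Delta|\le\ell$. We study

$$\dot\Delta=N\Delta+\chi(\Delta)\bar J(t,\Delta)\Delta. \tag{7}$$

By (ii), for large $t$ this equation is defined for all $\Delta$ and is uniformly Lipschitz in $\Delta$.

*Step 1: averaging.* We claim that for every $\varepsilon>0$ there is $\tau$ such that all solutions of (7) satisfy

$$|\Delta(s+r)-e^{rN}\Delta(s)|\le\varepsilon|\Delta(s)|\qquad(s\ge\tau,\ 0\le r\le1). \tag{8}$$

The difference on the left equals

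$$\int_s^{s+r}e^{(s+r-t)N}\chi(\Delta)\bar J(t,\Delta)\Delta\,dt.$$

By Gronwall's inequality, $|\Delta(t)|$ is comparable to $|\Delta(s)|$ on $[s,s+1]$, and $|\dot\Delta|\le C|\Delta(s)|$ there. We may assume $|\Delta(s)|\le C$, since otherwise the integrand vanishes.

Fix $\sigma\in[0,1]$. The estimates below are uniform in $\sigma$ and in the solution. The angle $\vartheta=\theta_*+\sigma(y+w)$ at which $J$ is evaluated satisfies

$$\dot\vartheta=e^{\Lambda t}u+O(1).$$

For large $s$, the derivative $\dot\vartheta_1$ has constant sign on $[s,s+1]$ and modulus comparable to $e^{\lambda_1s}$. The time spent in $\{|\sin\vartheta_1|<\eta\}$ is therefore at most $C\eta$. By (ii) and (iii), replacing $J$ with $J_\infty(\vartheta)$ changes the integral by at most $(C\eta+o(1))|\Delta(s)|$. At a further cost of $C\eta|\Delta(s)|$, replace $J_\infty$ with a trigonometric polynomial without constant term.

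What remains is a finite sum of integrals $\int e^{i\varphi}\psi\,dt$, where

$$\varphi(t)=k\cdot\Lambda^{-1}e^{\Lambda t}u,\quad k\ne0,\qquad |\psi|+|\dot\psi|\le C_\eta|\Delta(s)|.$$

Let $\lambda$ be the largest $\lambda_i$ with $k_i\ne0$. By nonresonance, $\sum_{\lambda_i=\lambda}k_iu_i\neq0$. Hence $|\dot\varphi|\ge c_ke^{\lambda t}$ and $|\ddot\varphi|\le C_ke^{\lambda t}$ for large $t$. Integration by parts bounds each integral by $O_\eta(e^{-\lambda s})|\Delta(s)|$. Choosing first $\eta$ and then $\tau$ proves (8).

*Step 2: an expanding cone.* Put $\gamma=\exp(\min_i\lambda_i/4)$ and $\varepsilon=\min(1,\gamma-1)/4$. Suppose that $|y(s)|\le|w(s)|/2$, so $|\Delta(s)|\le2|w(s)|$. For $r\in[1/2,1]$, (8) gives

$$|w(s+r)|\ge(\gamma^2-2\varepsilon)|w(s)|\ge\gamma|w(s)|,$$

$$|y(s+r)|\le(\tfrac12+2\varepsilon)|w(s)|\le\tfrac12|w(s+r)|.$$

For all $r\in[0,1]$ it also gives

$$|w(s+r)|\ge\tfrac12|w(s)|,\qquad |\Delta(s+r)|\le2(e^{\|\Lambda\|}+1)|w(s)|. \tag{9}$$

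Let $t\ge\tau+1$, and divide $[\tau,t]$ into steps with lengths in $[1/2,1]$. For the solution with $\Delta(\tau)=(0,\xi)$, the value of $|w|$ is nondecreasing from step to step, and

$$|y(t)|\le|w(t)|/2,\qquad |w(t)|\ge\gamma^{t-\tau}|\xi|. \tag{10}$$

*Step 3: hitting the target.* Represent $\theta_*(t)$ in $[0,2\pi]^n$ and define the continuous map

$$\Xi(\xi)=w(t)+y(t)+\theta_*(t)-\Theta(\omega_*(t)+\Lambda w(t)).$$

We have $|\Xi-w(t)|\le|w(t)|/2+2\pi\sqrt n$. On the sphere $|\xi|=5\pi\sqrt n$ this is less than $|w(t)|$. There $\Xi$ is homotopic, through nonvanishing maps, to $\xi\mapsto w(t)$. By (9), decreasing the time to $\tau$ deforms the latter to the identity without zeros. Thus $\Xi$ has degree one and vanishes at some $\xi$.

At this zero, $|w(t)|\le4\pi\sqrt n$. Step 2 then gives $|\Delta|\le\ell$ on all of $[\tau,t]$. The cutoff is inactive, so we have a solution of (6) with the required final angle, and we may take $L_0=\|\Lambda\|\ell$. Finally, (10) gives $|\xi|\le4\pi\sqrt n\,\gamma^{-(t-\tau)}$. The solution starts in $O'$ once $t$ exceeds a bound independent of $\Theta$. ∎

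**Proof of the theorem.** We may assume that $O$ is bounded. Write $\Phi_{-t}(z)=(x(t),-\dot x(t))$, so that

$$\ddot x=\Gamma\dot x+F(x).$$

*Setting (P).* The variables $x$ and $\nu=e^{-\Gamma t}\dot x$ obey the divergence-free system

$$\dot x=e^{\Gamma t}\nu,\qquad \dot\nu=e^{-\Gamma t}F(x).$$

Thus $\nu$ converges uniformly to a limit $u$, and

$$\dot x(t)-e^{\Gamma t}u=-\int_t^\infty e^{\Gamma(t-s)}F(x(s))\,ds$$

is bounded. Lemma A.1 supplies a trajectory from $O$ with nonresonant $u$.

Apply Lemma A.2 with $(\theta,\omega)=(x,\dot x)$, $\Lambda=\Gamma$, $a=0$ and $b=F$. The only nonzero block of $J$ is $F'$, which has mean zero. Take $O'$ to be the image of $O$ at time $\tau$, and let $\Theta$ be the constant target position. This proves the claim.

*Setting (D).* Rescaling coordinates, we assume $c_i=1$. We use an Emden–Fowler rescaling, followed by the usual angle variables of the cubic oscillator (cf. Dieckerhoff and Zehnder, 1987). Put $\lambda=\delta/3$, $x=e^{\lambda t}q$ and $P=e^{-\lambda t}\dot q$. Then

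$$\dot q_i=e^{\lambda t}P_i,\qquad \dot P_i=-e^{\lambda t}q_i^3+e^{-\lambda t}g_i(t,q),$$

where

$$g(t,q)=2\lambda^2q+e^{-\lambda t}G(e^{\lambda t}q).$$

This system is divergence-free, and $|g|\le C(1+|q|)$. The energies $E_i=P_i^2/2+q_i^4/4$ satisfy $\dot E_i=e^{-\lambda t}P_ig_i$. Their sum $E$ obeys $\dot E\le Ce^{-\lambda t}(1+E)$, so it is bounded uniformly over $O$. Each $E_i$ therefore converges uniformly, with error $O(e^{-\lambda t})$.

Let $S$ be the solution of $S''=-S^3$ with minimal period $2\pi$ and $S(0)=0<S'(0)$. It exists by scaling, and its zeros are the multiples of $\pi$. The formulas

$$q_i=\nu_iS(\theta_i),\qquad P_i=\nu_i^2S'(\theta_i),\qquad \nu_i>0,$$

give smooth coordinates on each punctured plane. Here $\nu_i$ is a constant multiple of $E_i^{1/4}$, so it extends continuously to the origin. Lemma A.1 supplies a trajectory from $O$ along which $\nu\to u$ with $u$ nonresonant. In particular all $u_i>0$, and hence $\nu-u=O(e^{-\lambda t})$.

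With $\omega=e^{\lambda t}\nu$ we obtain (6), where $\Lambda=\lambda I$ and

$$a_i=e^{-\lambda t}\frac{\partial\theta_i}{\partial P_i}\,g_i,\qquad b_i=\frac{\partial\nu_i}{\partial P_i}\,g_i.$$

Condition (i) holds by the preceding estimate. On every tube, $\nu=e^{-\lambda t}\omega$ tends uniformly to $u$. The first and second derivatives of the coordinate change are therefore bounded there for large $t$. So are $g$ and $\partial_qg=2\lambda^2I+G'(e^{\lambda t}q)$. This proves (ii).

For (iii), the Jacobian of $a$ and the block $\partial_\omega b$ are $O(e^{-\lambda t})$. Also, $g\to(2\lambda^2I+G_\infty)q$ uniformly for bounded $q$. Where $|\sin\theta_1|\ge\eta$, the vector $q$ is bounded away from zero, so $\partial_qg\to2\lambda^2I+G_\infty$ uniformly as well. On this set, $\partial_\theta b$ converges uniformly to the derivative of the smooth periodic function

$$b^\infty_i(\theta)=\Big[\frac{\partial\nu_i}{\partial P_i}\,\big((2\lambda^2I+G_\infty)q\big)_i\Big]_{\nu=u}.$$

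That derivative has mean zero, which proves (iii).

Finally, $x_i=\omega_iS(\theta_i)$. Put $m=1+\max_{x\in K}|x|/\max S$. For a target $\bar x\in K$, set

$$\Theta_i(\omega)=S^{-1}\big(\bar x_i/\max(\omega_i,m)\big),$$

using the inverse of $S$ on $[\pi/2,3\pi/2]$. For large $t$, independently of $\bar x$, the solution from Lemma A.2 has all $\omega_i(t)\ge m$. Hence $x(t)=\bar x$. ∎

### A.2 Proof of Theorem 4.3

**Proof of (a).** The indicator of a basin solves a stationary transport equation. We apply to it the velocity averaging method of kinetic theory (Golse et al., 1988; DiPerna and Lions, 1989), giving the full argument.

Put $\eta=(\delta+\sqrt A)/R$. We may assume $\eta\le1$, since otherwise (4) is trivial. Write $v=Rz$ and $f(x,z)=\mathbf 1_B(x,Rz)$, and normalize $dz$ so that the unit ball has volume one.

Let $\zeta$ be smooth and compactly supported. Invariance gives $\int_B\zeta=e^{-n\delta t}\int_B\zeta\circ\Phi_t$. Differentiating at $t=0$ yields

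$$\iint f\Big[z\cdot\nabla_x\zeta+\frac{F\cdot\nabla_z\zeta}{R^2}-\frac\delta R\big(z\cdot\nabla_z\zeta+n\zeta\big)\Big]\,dx\,dz=0. \tag{11}$$

Fix a smooth $0\le\phi\le1$, supported in the unit ball and equal to one on $|z|\le3/4$. Put $r(x)=\int f\phi\,dz$. Then $r\le\rho$, and its mean satisfies $\bar r\ge2^{-n}p$ by (3).

Let $h=\sum_{k\ne0}h_ke^{ik\cdot x}$ be a trigonometric polynomial with $\|h\|_2=1$. Define

$$w_k=\frac{k\cdot z}{|k|},\qquad \psi(w)=\frac{w}{w^2+\eta^2},\qquad \zeta=\phi(z)\sum_{k\ne0}\frac{h_ke^{ik\cdot x}}{i|k|}\psi(w_k).$$

Then

$$\phi h-z\cdot\nabla_x\zeta=\phi\sum_{k\ne0}h_ke^{ik\cdot x}\frac{\eta^2}{w_k^2+\eta^2}.$$

On the unit ball, each $w_k$ has density at most $C_n$. Use Parseval's identity in $x$, integrate in $w_k$, and note that $|w\psi'(w)|\le|\psi(w)|$. This gives

$$\|\phi h-z\cdot\nabla_x\zeta\|_2\le C_n\eta^{1/2},$$

$$\|\zeta\|_2+\|z\cdot\nabla_z\zeta\|_2\le C_n\eta^{-1/2},\qquad \|\nabla_z\zeta\|_2\le C_n\eta^{-3/2}.$$

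The $L^2$ norm of $f$ on $|z|\le1$ is $\sqrt p$. By (11) and Cauchy–Schwarz,

$$\Big|\int rh\,dx\Big|\le C_n\sqrt p\,\Big(\eta^{1/2}+\frac A{R^2}\eta^{-3/2}+\frac\delta R\eta^{-1/2}\Big)\le 3C_n\sqrt{p\eta}.$$

Thus $\|r-\bar r\|_2^2\le C_n'p\eta$. Where $\rho<2^{-n-1}p$, we have $|r-\bar r|\ge2^{-n-1}p$. Chebyshev's inequality proves (4).

For (5), note that $\ell=p^{-1}\int\rho|\hat F-F|\,dx$. Splitting the torus according to (4) gives

$$\|\hat F-F\|_{L^1(\mathbb T^n)}\le2^{n+1}\ell+2AC_n\eta/p.$$

The sliced Wasserstein distance between two occupation measures is at most the largest distance between the trajectories at equal times. By Gronwall's inequality, this is at most $C\int_0^T|\hat F-F|(\hat x(t))\,dt$, where $\hat x$ is the model trajectory. The model flow maps $M_R$ into itself and has Jacobian determinant $e^{-n\delta t}$. Averaging over $M_R$ bounds the normalized error by $CTe^{n\delta T}\|\hat F-F\|_{L^1}$. ∎

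**Proof of (b).** Fix three smooth functions:

* an odd $2\pi$-periodic $s$, positive on $(0,\pi)$, with $s(x)=x$ on $[-2,2]$ and $s'(\pi)<0$;
* a $2\pi$-periodic $m$ with $0\le m\le1$, $m(0)=1/2$, $m'(0)>0$ and $\int_0^{2\pi}m\le1/32$;
* a cutoff $0\le\chi\le1$, supported in $[-2,2]$ and equal to one on $[-1,1]$.

Let $K\ge2$ be a large absolute constant, chosen below, and put $\varepsilon=1/(2K\sqrt{R+1})$. With $x_2\in[-\pi,\pi]$, define

$$F(x)=\big(1-2m(x_1)\chi(x_2/\varepsilon),\,-s(x_2),\dots,-s(x_n)\big).$$

This force is bounded independently of $R$, and the origin is a linearly stable equilibrium. Let $B$ be its basin.

*Step 1: $v_1<1/2$ throughout $B$.* Let $\bar m$ be the mean of $m$, and let $U$ be periodic with $U'=2(m-\bar m)$ and $\min U=0$. Then $U\le1/16$. For $v_1>0$, the function $H=v_1^2/2+U(x_1)$ satisfies

$$\dot H\ge v_1(1-v_1-2\bar m).$$

On $\{H=1/8,\ v_1>0\}$ we have $1/\sqrt8\le v_1\le1/2$, so $\dot H>0$. Hence $Z=\{H\ge1/8,\ v_1>0\}$ is forward invariant. It contains $\{v_1\ge1/2\}$ and stays away from the origin, so it is disjoint from $B$.

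This also shows multistability. The surface on which $x_j=v_j=0$ for all $j\ge2$ is invariant and transversally attracting. On it, $Z\cap\{v_1\le2\}$ is a trapping annulus without equilibria. By the Poincaré–Bendixson theorem it contains a periodic orbit, which is attracting because the divergence on the surface is $-1$.

*Step 2: the volume of $B$.* Put $N=(x_2^2+x_2v_2+v_2^2)^{1/2}$. On $\{N\le1\}$ we have $|x_2|\le2N/\sqrt3$, the second oscillator is linear, and $\dot N=-N/2$.

If $N\le\varepsilon/2$, then $\chi(x_2/\varepsilon)=1$ at all later times, and the oscillators decouple. Thus $B$ contains the product of $\{N\le\varepsilon/2\}$ with a fixed neighborhood of zero in the other variables. By (3),

$$p_B(R)\ge c_1\varepsilon^2\ge c/R.$$

*Step 3: $B\cap M_R\subset\{N\le1\}$.* Otherwise some trajectory in $B\cap M_R$ crosses $N=1$ on its way to the origin. Call this time zero, so that $|v_1(0)|\le R$. From then on,

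$$x_2(t)=\tfrac2{\sqrt3}e^{-t/2}\cos(\tfrac{\sqrt3}2t+\alpha)$$

for some phase $\alpha$. Let $t_1=\log(4(R+1))$. On $[0,t_1]$ we have $e^{-t/2}\ge K\varepsilon$. Hence $\chi(x_2/\varepsilon)$ vanishes unless the cosine has modulus at most $2/K$. This happens for a time $O(1/K)$ in each unit interval. Choose $K$ so that, for every $\alpha$ and $R$,

$$\int_0^{t_1}e^{t-t_1}\chi(x_2(t)/\varepsilon)\,dt\le\tfrac18.$$

Variation of constants now gives

$$v_1(t_1)\ge1-(R+1)e^{-t_1}-\tfrac14=\tfrac12,$$

contradicting Step 1. Therefore $|x_2|\le2/\sqrt3<\pi/2$ on $B\cap M_R$.

*Step 4: the wrong model.* In the second component, replace $s$ by a fixed smooth periodic $\hat s$ that equals $s$ on $[-2,2]$ and has $\hat s(\pi)=0<\hat s'(\pi)$. Choose $A$ to bound both forces. By Step 3 and Lemma 3.2, the training error is zero.

The set of states whose model trajectory has $(x_2,v_2)\to(\pi,0)$ is open, invariant and independent of $\varepsilon$. By (3), it occupies a fraction of $M_R$ bounded below independently of $R$. In the true system, the second oscillator dissipates energy and has one sink and one saddle. Almost every trajectory therefore has $(x_2,v_2)\to(0,0)$. ∎

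### A.3 Proof of Proposition 4.4

Suppose that $\pi(B)$ misses a nonempty open set $\Omega$. Parametrize backward trajectories by $s=e^{\delta t}/\delta$. With $x'=dx/ds$, they satisfy

$$\nabla_sx'=(\delta s)^{-2}F(x).$$

This evolution preserves Liouville volume on $TQ$, and $|x'|$ changes by a uniformly bounded amount. Evolve a nonempty bounded open subset of $B$, and call its image in these variables $O_s$. The sets $O_s$ have the same positive volume, lie in a common compact set, and avoid $\pi^{-1}(\Omega)$.

Let $\mu$ be a weak-$*$ limit point in $L^\infty$ of $S^{-1}\int_S^{2S}\mathbf 1_{O_s}\,ds$ as $S\to\infty$. It has positive integral and vanishes over $\Omega$. If $\mathcal G$ generates the geodesic flow, every smooth test function satisfies

$$\frac d{ds}\int_{O_s}\zeta=\int_{O_s}\mathcal G\zeta+O(s^{-2}).$$

Averaging gives $\int\mu\,\mathcal G\zeta=0$, so the measure with density $\mu$ is invariant under the geodesic flow. Almost every geodesic for this measure avoids $\Omega$ at all rational times, hence at all times. The measure is absolutely continuous, and avoiding $\Omega$ does not depend on the speed. This contradicts the hypothesis. Lemma 3.2 completes the proof. ∎

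### A.4 Proof of Theorem 4.5

Use normal coordinates centered at $x_0$, and put $e=X(x_0)/|X(x_0)|$. Let $\chi$ be a smooth cutoff, supported in the open unit ball and equal to one near zero. With $r=\kappa^2$, define

$$V(x)=\kappa\Big[V_1(x)+\chi(x/r)\big(V_1(0)-V_1(x)+|x|^2/r\big)\Big].$$

Then $x_0$ is a nondegenerate local minimum, $|\nabla V|\le C\kappa$, and $V=\kappa V_1$ outside the ball of radius $\kappa^2$. We use only these three properties. If $V_1$ is Morse, a small perturbation inside this ball and away from $x_0$ makes $V$ Morse while preserving them.

Every state in the basin lies on a backward trajectory starting arbitrarily close to $(x_0,0)$. It therefore suffices to confine the solutions of

$$\nabla_t\dot x=\delta\dot x-\nabla W-\nabla V \tag{12}$$

for which $x=\kappa\xi$ satisfies $|(\xi,\dot\xi)(0)|\le\kappa$.

*Step 1: forming the beam.* Fix $L>0$. As long as $|(\xi,\dot\xi)|\le L$, we have $\ddot\xi=O_L(1)$, and

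$$\ddot\xi=\delta\dot\xi+e+O_L(\kappa)\qquad\text{where }|\xi|\ge\kappa.$$

We claim that, as $\kappa\to0$, the states at which these solutions first reach norm $L$ approach the set

$$\{(\alpha e,\beta e):\ \alpha^2+\beta^2=L^2,\ \beta\ge\delta\alpha\ge0\}, \tag{13}$$

uniformly over the initial conditions.

Take any sequence of such solutions with $\kappa\to0$, and shift time so that each first reaches norm $L$ at time zero. By Arzelà–Ascoli, a subsequence converges locally in $C^1$ to a bounded $C^1$ curve $\xi$. This curve is defined either on $(-\infty,0]$, or on an interval $[-t_0,0]$ with $\xi(-t_0)=\dot\xi(-t_0)=0$. Wherever $\xi\neq0$, it solves

$$\ddot\xi=\delta\dot\xi+e. \tag{14}$$

Call a maximal interval on which $\xi\ne0$ an *excursion*. Every solution of (14) has $\dot\xi\to-e/\delta$ as $t\to-\infty$, so none is bounded on a negative half-line. Each excursion therefore has a finite left endpoint, at which $\xi=0$.

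If $\xi$ vanishes at both endpoints $a<b$ of an excursion, then

$$\dot\xi(a)\cdot e<0<\dot\xi(b)\cdot e. \tag{15}$$

Indeed, $e^{-\delta t}\,\dot\xi\cdot e$ is strictly increasing by (14), and it has an interior zero by Rolle's theorem.

It follows that $\dot\xi(b)=0$ whenever $\xi(b)=0$. Otherwise $b$ is the right endpoint of an excursion $(a,b)$, and $\dot\xi(a)\cdot e<0$ by (15). Then $a$ is itself the right endpoint of an excursion, and (15) gives the opposite sign.

Since $|(\xi,\dot\xi)(0)|=L$, time zero belongs to an excursion that starts from rest at the origin, say at time $a$. Along it, $\xi=\alpha e$ with $\alpha\ge0$ and $\dot\alpha=\delta\alpha+t-a$. This proves the claim.

*Step 2: confining the beam.* We use a damped version of Clairaut's relation. Put

$$P=\langle X,\dot x\rangle,\qquad S=(|\dot x|^2+2W)^{1/2}.$$

The Killing equation gives $\langle\nabla_{\dot x}X,\dot x\rangle=0$, and $\langle X,\nabla W\rangle=0$ by assumption. Hence (12) implies

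$$\dot P\ge\delta P-C_1\kappa,\qquad \dot S\le\delta S+C_1\kappa\quad\text{where }S>0.$$

The constant $C_1$ is independent of $L$ and $\kappa$, because the potentials $V$ have a common compact support.

Restart time when the norm first reaches $L$. By (13),

$$P(0)=\kappa\big(\beta|X(x_0)|+o(1)\big),\qquad S(0)=\kappa\big(\beta+o(1)\big),\qquad \beta\ge\frac{\delta L}{\sqrt{1+\delta^2}}.$$

For large $L$ and small $\kappa$, we have $P(t)\ge e^{\delta t}(P(0)-C_1\kappa/\delta)>0$. In particular $S$ stays positive, and $S(t)\le e^{\delta t}(S(0)+C_1\kappa/\delta)$. For all $t\ge0$, therefore,

$$|X(x(t))|\ge\frac{P(t)}{S(t)}\ge\frac{\beta|X(x_0)|-C_1/\delta-o(1)}{\beta+C_1/\delta+o(1)}.$$

Choose first $L$ large and then $\kappa$ small. The right side is then at least $(1-\varepsilon)|X(x_0)|$.

Before a solution reaches norm $L$, its position is within $\kappa L$ of $x_0$. The same holds forever if it never reaches that norm. In both cases the required bound follows from continuity of $|X|$. ∎

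### A.5 Proof of Corollary 4.6

The flat case follows from Proposition 4.4. By the construction following Theorem 4.5, it remains to find a Killing field of nonconstant length when $Q$ is not flat.

On a surface, suppose that a nonzero Killing field $X$ has constant length. Then $\nabla_XX=-\frac12\nabla|X|^2=0$. The map $\nabla X$ is skew-symmetric on a two-dimensional space and has a nonzero kernel, so it vanishes. A surface with a nonzero parallel vector field is flat.

On a Lie group with a left-invariant metric, the right-invariant fields are Killing. If one of them has nonconstant length, we are done. Otherwise the inner product on the Lie algebra is $\operatorname{Ad}$-invariant, so the left-invariant fields are Killing too. Since $Q$ is not flat, it is not abelian. Choose a noncentral element of its Lie algebra. The difference between its left- and right-invariant extensions is a nonzero Killing field that vanishes at the identity, and so has nonconstant length. ∎
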